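\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\mb}{\mathbf}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for Stationary Optimization Methods with Coupling Constraints in Fully Asynchronous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies strongly convex optimization with pairwise linear coupling constraints in a network where delays are unbounded and messages may arrive out of order. We ask what can be solved there by a stationary method, which repeats one update with fixed coefficients. Suppose that every agent has at most $d\ge3$ neighbours and a dual function with condition number at most $\kappa$. The answer changes at
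$\kappa_d=\big(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\big)^2$.
For $\kappa<\kappa_d$, we give a splitting method whose memory per agent and number of asynchronous rounds per digit are independent of the number $N$ of agents. For $\kappa>\kappa_d$, there are networks on which the product of these two quantities grows as a positive power of $N$. This holds for every stationary splitting method with a dimension-free guarantee from arbitrary initial states and messages, even with all-to-all communication. If a stationary splitting method exchanges only the variables of shared constraints and has a dimension-free linear rate when run synchronously, then for $\kappa>\kappa_d$ it diverges on every $d$-regular network under some schedule with bounded delays. For irregular networks, $d-1$ is replaced by the growth rate of non-backtracking walks. Finally, we characterize the quadratic problems that admit a fully asynchronous linear iteration which remains exact on all finite coverings of the network. The same criterion governs continuous nonlinear iterations that converge uniformly.
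\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
\IEEEPARstart{C}{oupling} constraints appear whenever neighbouring agents must balance a trade, match a flow, or agree on a shared variable. In a large network these agents act at different times and use outdated information. Two models describe this situation \cite{BT}.
\begin{enumerate}
\item {\em Partial Asynchrony:} Every agent acts within any $H$ instants, and delays are at most $D$. A method may use these bounds to choose its parameters.
\item {\em Full Asynchrony:} Every agent keeps acting and old information eventually disappears, but no bounds are available.
\end{enumerate}

Wang and Hu \cite{WH} treat composite problems with linear coupling constraints in a slot-based version of the first model, which they explicitly distinguish from the second. Their penalized proximal gradient method is tuned to $H$ and $D$, so it takes small steps even when long delays never occur. It is natural to ask whether a better iteration would make the bounds unnecessary. Such an iteration might use multipliers, momentum, exact local minimization or any other auxiliary variables.

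We answer this question for stationary splitting methods and pairwise constraints. The answer depends on the conditioning of the agents and on the branching of the network, and we determine the boundary exactly.

\subsection{Literature Review}

Chazan and Miranker \cite{CM} proved that a linear iteration with matrix $\mb B$ converges under all coordinatewise delays if and only if $\rho(|\mb B|)<1$. The nonlinear theory rests on contraction in a weighted maximum norm, or on nested product sets \cite{Baudet,BT,FS}. These results test a given iteration. They leave open whether a problem admits a different iteration that passes the test.

For constrained problems, the method of \cite{HNE} synchronizes the dual variable, and that of \cite{HH} assumes diagonal dominance. Delay-independent parameters are available when a master holds the whole variable \cite{MIM}, when an approximate solution is accepted \cite{Wu}, or when steps are computed from network-wide inner products \cite{CE}. One can also leave the setting of fixed-point iterations and simulate synchrony by time stamps and waiting \cite{Awerbuch}.

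Graph coverings have been used to limit local algorithms since \cite{Angluin}. Computation trees are central to the analysis of message passing \cite{TJ,MVR} and of thresholds in approximate counting \cite{Weitz}. The closest result known to us is that of Ruozzi and Tatikonda \cite{RT}: a symmetric matrix with positive diagonal is scaled diagonally dominant exactly when all its coverings are positive definite. Exponential decay of sensitivity with distance is established in \cite{DMS,RebT,Brown,Shin}. It is also known that an operator on a tree can be invertible in $\ell_2$ and not in $\ell_\infty$ \cite{Tessera}.

Our results differ from these works in three respects. (i) Unlike \cite{CM}, the negative results concern whole classes of iterations, with any number of auxiliary variables. (ii) Unlike \cite{RT}, all coverings of our hard problem are uniformly well conditioned, so synchronous methods solve them quickly. (iii) The negative results are matched by an algorithm. That algorithm is built on Peaceman--Rachford splitting \cite{GB,SHK}. Our model of a splitting method is in the spirit of \cite{Ryu}, and the hard problem borrows the idea of scattering without reflection from \cite{HSW}.

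The contributions are the following.
\begin{itemize}
\item Below an explicit threshold, we give a stationary method that converges linearly under every fully asynchronous schedule (Theorem \ref{th1}).
\item Above the threshold, we prove a trade-off between memory and time for all stationary splitting methods with a dimension-free guarantee from arbitrary initial histories (Theorem \ref{th2}). On networks of bounded degree, the worst-case cost jumps from a constant to a power of $N$ (Corollary \ref{co1}).
\item Above the threshold, bounded delays already destabilize every such method that uses only the variables of shared constraints and has a dimension-free synchronous linear rate (Theorem \ref{th3}).
\item For an individual quadratic problem, we characterize when a fully asynchronous iteration exists among those that are exact on all coverings (Theorem \ref{th4}).
\end{itemize}

Section \ref{se2} fixes notation, and Section \ref{se3} describes the problem, the network and the methods. Section \ref{se4} presents the algorithm. Section \ref{se5} states the theorems, Section \ref{se6} gives examples, and Section \ref{se7} concludes. Proofs are collected in the Appendix.

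\section{Preliminaries}\label{se2}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute coordinate, and use the same symbols for the induced matrix norms. The spectral radius is $\rho(\cdot)$. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Graph Theory}
Let $\G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge2$ vertices and maximum degree $d$. Its girth is the length of a shortest cycle. A walk is {\em non-backtracking} if it never reverses its previous step. The non-backtracking walks of length at most $r$ from $i$ form a tree $\mathcal T_i^r$. For $v\in\mathcal T_i^r$, let $|v|$ be its length and $\pi(v)$ its last vertex. Put
\[
n_r=\max_{i}|\mathcal T_i^r|,\qquad g=\lim_{r\to\infty}n_r^{1/r}.
\]
Let $\mb N$ be the $0$--$1$ matrix on directed edges that records the non-backtracking steps. Gelfand's formula gives $g=\max\{1,\rho(\mb N)\}$. A $d$-regular graph with $d\ge2$ has $g=d-1$.

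A {\em lift}, or finite covering, of $\G$ replaces every vertex by the same finite number of copies, and every edge by a perfect matching between the copies of its ends. A walk in $\G$ lifts uniquely once a copy of its first vertex is chosen. Since free groups are residually finite, $\G$ has lifts of arbitrarily large girth.

\subsection{Proximal Mapping}
For a closed proper convex function $\zeta$ and $\eta>0$, $\mathrm{prox}^\eta_\zeta(\mb u)$ is the minimizer of $\zeta(\mb v)+\frac1{2\eta}\|\mb v-\mb u\|^2$.

\section{Problem Formulation and Network Modeling}\label{se3}

\subsection{The Optimization Problem}
Agent $i$ has a decision $\mb x_i\in\mathbb R^{M_i}$ and a private cost $F_i=f_i+h_i$, with $f_i$ smooth and convex and $h_i$ convex. The agents solve
\begin{align*}
\textbf{(P1)}:\quad\min_{\mb x}\ \ &\sum_{i\in\mathcal V}F_i(\mb x_i)\\
\text{s.t.}\ \ &\mb A_{ei}\mb x_i+\mb A_{ej}\mb x_j=\mb0,\quad e=\{i,j\}\in\mathcal E,
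\end{align*}
where constraint $e$ has $m_e$ rows. Let $\mb A_i$ stack the matrices $\mb A_{ei}$ over $e\ni i$. The dual function of agent $i$ is
\[
\varphi_i(\bm\lambda)=\max_{\mb x}\{-\langle\bm\lambda,\mb A_i\mb x\rangle-F_i(\mb x)\}.
\]

\begin{Assumption}\label{a1}
(Conditioning) Each $F_i$ is closed, proper and $\mu$-strongly convex. Each $\varphi_i$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient, where $\mu,\alpha,\beta>0$.
\end{Assumption}

Define
\[
\kappa=\frac\beta\alpha,\quad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad
\kappa^*(\G)=\Big(\frac{\sqrt g+1}{\sqrt g-1}\Big)^2,
\]
with $\kappa^*(\G)=\infty$ if $g=1$. Then $\kappa<\kappa^*(\G)$ is equivalent to $gq^2<1$. We write $\kappa_d$ for the value at $g=d-1$.

\begin{Remark}
Suppose that $\nabla f_i$ is $L$-Lipschitz and that $\mb A_i$ has a right inverse $\mb V_i$ with $h_i(\mb x+\mb V_i\mb y)=h_i(\mb x)$ for all $\mb x,\mb y$. Then one may take $\alpha=\min_i(L\|\mb V_i\|^2)^{-1}$ and $\beta=\max_i\|\mb A_i\|^2/\mu$. This allows non-smooth costs and constraints on the variables that are not coupled.
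\end{Remark}

The negative results need only quadratic problems, with $h_i=0$ and
$f_i(\mb x)=\frac12\mb x^\top\mb Q_i\mb x-\mb b_i^\top\mb x$.
We call the matrices $(\mb Q_i,\mb A_i)_{i}$ a {\em template} and write $\mb x^*(\mb b)$ for the solution. Given $0<\mu<L$, let $\Q$ be the class of such problems on $\G$, in all dimensions, in which $\mu\mb I\preceq\mb Q_i\preceq L\mb I$ and every $\mb A_i$ is a signed permutation matrix. Their constraints only say that neighbours agree, up to sign, on shared coordinates. They satisfy Assumption \ref{a1} with $\kappa=L/\mu$.

A template also defines problems on every lift: each copy inherits the matrices of its original and has its own vector $\mb b$. Such a problem can be {\em folded} into a problem on $\G$, by giving agent $i$ the direct sum of its copies and edge $e$ the constraints of all its copies. Folding a lift of a template in $\Q$ gives a problem in $\Q$.

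\subsection{Characterization of Optimal Solution}
For $\mb w=(\mb w_e)_{e\ni i}$, define the penalized local step
\begin{equation}\label{X}
X_i^\eta(\mb w)=\arg\min_{\mb x}\Big\{F_i(\mb x)+\langle\mb w,\mb A_i\mb x\rangle+\frac\eta2\|\mb A_i\mb x\|^2\Big\}.
\end{equation}
For $\eta=(\alpha\beta)^{-1/2}$, write $X_i=X_i^\eta$ and $\Psi_i(\mb w)=\mb w+2\eta\mb A_iX_i(\mb w)$. The next statement is the known contraction property of Peaceman--Rachford splitting \cite{GB}.

\begin{Proposition}\label{p1}
Under Assumption \ref{a1}, $\Psi_i$ is $q$-Lipschitz and $X_i$ is $(4\eta\mu)^{-1/2}$-Lipschitz. Problem (P1) has a unique solution $\mb x^*$, and there are vectors $\mb w_i^*$ with $X_i(\mb w_i^*)=\mb x_i^*$ and
\begin{equation}\label{fix}
[\mb w^*_i]_e=[\Psi_j(\mb w_j^*)]_e\quad\text{for all }e=\{i,j\}.
\end{equation}
\end{Proposition}
\begin{proof}See Appendix \ref{pp1}.\end{proof}

\subsection{Fully Asynchronous Network}
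Agent $i$ has a state $\mb z_i$ and reads the states of a set of agents $\mathcal I_i\ni i$. If it is active at instant $t\ge0$, it sets
\begin{equation}\label{upd}
\mb z_i(t+1)=T_i\big((\mb z_j(\tau_{ij}(t)))_{j\in\mathcal I_i}\big),\quad\tau_{ij}(t)\le t.
\end{equation}
Otherwise it keeps its state. The activations and reading times form the {\em schedule}. The states at finitely many instants $t\le0$ form the {\em initial history}, which includes any messages in transit.

\begin{Assumption}\label{a2}
(Full Asynchrony \cite{Baudet,BT}) Every agent is active infinitely often, and $\tau_{ij}(t)\to\infty$.
\end{Assumption}

All schedules below satisfy this assumption. A finite schedule is understood to continue synchronously. Reading times need not be monotone. A schedule is {\em self-current} if $\tau_{ii}(t)=t$, so that agents know their own latest states.

We measure time by {\em depth}. States in the initial history have depth $0$. The depth of a computed state is one plus the smallest depth among the states read. Under Assumption \ref{a2}, depths tend to infinity. Under partial asynchrony, induction shows that states at time $t$ have depth at least $\lfloor t/(H+D)\rfloor$.

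\subsection{Stationary Splitting Methods}

\begin{Definition}\label{d1}
(Splitting Method) In a splitting method with {\em memory} $s$, each state is a list of at most $s$ vectors. Each vector has a fixed type, which is an agent $j$ (a vector in $\mathbb R^{M_j}$) or an edge $e$ (a vector in $\mathbb R^{m_e}$). One vector held by agent $i$ is its estimate of $\mb x_i^*$. The map $T_i$ is a fixed finite sequence of the following operations:
\begin{enumerate}
\item a linear combination of vectors of the same type;
\item multiplication by any $\mb A_{ej}$ or $\mb A_{ej}^\top$;
\item evaluation of $\nabla f_i$, of a proximal mapping of $f_i$, $h_i$ or $F_i$, or of a map $X_i^\eta$.
\end{enumerate}
The sequence and its scalars may depend on $\G$, on $i$ and on the constants of the problem class. They do not depend on time, on the dimensions or on the data.
\end{Definition}

Definition \ref{d1} allows $\mathcal I_i=\mathcal V$, and agents may store and forward vectors that belong to distant parts of the network.

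\begin{Definition}\label{d2}
(Halving Depth) A method has halving depth $K\ge1$ on a class of problems if there is a constant $C$ with the following property. For every problem in the class, the method has a fixed point $\mb z^*$ whose estimates equal $\mb x^*$. If every state in the initial history is within $\varepsilon$ of the corresponding $\mb z_j^*$, then under every self-current schedule each state $\mb z_i$ of depth $k$ satisfies
\begin{equation}\label{halve}
\|\mb z_i-\mb z_i^*\|\le C\,2^{-k/K}\varepsilon.
\end{equation}
\end{Definition}

The constant $C$ may depend on the network in any way, but not on the dimensions.

\section{Asynchronous Penalized Tree Splitting Algorithm}\label{se4}

The iteration suggested by \eqref{fix} contracts the Euclidean error by the factor $q$. Delays can undo this gain, because each update combines values from different times. Our algorithm combines such values only once in $r$ iterations. It copies them into one message, called a {\em token}, and carries out all $r$ iterations inside that message.

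The token of agent $i$ has an entry $\mb u_v=([\mb u_v]_e)_{e\ni\pi(v)}$ for each $v\in\mathcal T_i^r$. It follows Algorithm \ref{alg}. Every loop over $v$ is a depth-first tour of the tree, and the operation at $v$ is performed by agent $\pi(v)$.

\begin{algorithm}
\caption{Asynchronous Penalized Tree Splitting (token of agent $i$)}\label{alg}
\begin{algorithmic}[1]
\State Start from the zero token.
\State For all $v\in\mathcal T_i^r$, set $\mb u_v\gets\mb w_{\pi(v)}$.
\For{$m=1,\dots,r$}
\State For all remaining $v$, set $\mb u_v\gets\Psi_{\pi(v)}(\mb u_v)$.
\State At the root, exchange $[\mb u_v]_e$ and $[\mb u_{v'}]_e$ for every remaining tree edge $\{v,v'\}$, where $e=\{\pi(v),\pi(v')\}$.
\State Delete the entries with $|v|>r-m$.
\EndFor
\State Set $\mb w_i\gets\mb u_{\rm root}$ and $\mb x_i\gets X_i(\mb w_i)$.
\end{algorithmic}
\end{algorithm}

To put this in the form \eqref{upd}, call each visit to a tree vertex a {\em stage}, and count the last line as one more stage. There are at most $2(r+1)n_r$ stages, and consecutive stages belong to equal or adjacent agents. Each stage has its own register, which holds the token as it leaves that stage. The register of the last stage is $(\mb w_i,\mb x_i)$. An active agent recomputes each of its registers from whatever version of the preceding register it reads. It never waits and uses no time stamps.

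\section{Main Result}\label{se5}

\subsection{Convergence Below the Threshold}

\begin{Theorem}\label{th1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $\kappa<\kappa^*(\G)$. Choose $r\ge1$ with $q^{2r}n_r\le1/4$. Then Algorithm \ref{alg} is a splitting method in which only neighbours communicate, with
\[
K=2(r+1)n_r,\qquad s\le dKn_r^2+1.
\]
The bound \eqref{halve} holds under every schedule, whether self-current or not, and $C$ depends only on $r$, $n_r$ and $\eta\mu$.
\end{Theorem}
\begin{proof}See Appendix \ref{pt1}.\end{proof}

\subsection{Lower Bound Above the Threshold}

We first describe what a schedule can make a method compute. A {\em word} of length $k$ from $i$ is a sequence $\omega=(i_0,\dots,i_k)$ with $i_0=i$ and $i_{t+1}\in\mathcal I_{i_t}$. Assign to each such word, called a {\em leaf}, a state $\mb u_\omega$ of agent $i_k$. To a shorter word ending in $j$, assign the result of applying $T_j$ to the values of its one-letter extensions. The value of the word $(i)$ is the {\em root value}.

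On quadratic problems a splitting method is linear:
\begin{equation}\label{lin}
T_i=\sum_{j\in\mathcal I_i}\mb B_{ij}\mb z_j+\mb E_i\mb b_i.
\end{equation}
Let $\mb B=(\mb B_{ij})$ and $\mb B_\omega=\mb B_{i_0i_1}\cdots\mb B_{i_{k-1}i_k}$. When $\mb b=\mb0$, the root value is $\sum_\omega\mb B_\omega\mb u_\omega$.

\begin{Lemma}\label{l1}
(Unrolling) Let $k\ge1$.

1) If all leaf values have already occurred, a finite schedule produces the root value as a state of depth at least $k$.

2) Let the update be \eqref{lin}, with $\mb b=\mb0$ and $\rho(\mb B)<1$. Suppose that every leaf is zero or has already occurred, and that all leaves with $i_k=i_{k-1}$ are zero. Then there is a sequence of finite self-current schedules whose final states tend to the root value at agent $i$ and to zero at the other agents. The final state of $i$ has depth at least $k$. The schedules depend only on which leaves are declared zero and on the times of the others.
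\end{Lemma}
\begin{proof}See Appendix \ref{pl1}.\end{proof}

The second ingredient is a well-conditioned problem on whose lifts many small influences add up.

\begin{Lemma}\label{l2}
(Amplifying Template) Let $1<\bar g<g$. There is a template in $\Q$ with the following property for infinitely many $R$. Every lift of sufficiently large girth has an agent $u_0$, a coordinate $o$ of its decision, and a vector $\mb b$ supported on agents at distance $R$ from $u_0$, such that
\begin{equation}\label{amp}
\|\mb b\|=1,\quad\|\mb b\|_\infty\le\bar g^{-R/2},\quad x_o^*(\mb b)\ge\frac{q^R}{2L}.
\end{equation}
\end{Lemma}
\begin{proof}See Appendix \ref{pl2}.\end{proof}

\begin{Theorem}\label{th2}
Let $\kappa=L/\mu>\kappa^*(\G)$ and $p=\lfloor(\operatorname{girth}(\G)-1)/2\rfloor$. Every splitting method with memory $s$ and halving depth $K$ on $\Q$ satisfies
\[
sK\ \ge\ \frac{(gq^2)^p}{2d}.
\]
\end{Theorem}
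\begin{proof}See Appendix \ref{pt2}.\end{proof}

\begin{Corollary}\label{co1}
Fix $d\ge3$ and $\kappa$.

1) If $\kappa<\kappa_d$, every network of maximum degree at most $d$ has a splitting method for the problems of Assumption \ref{a1} with $s$ and $K$ bounded in terms of $d$ and $\kappa$ alone.

2) If $\kappa>\kappa_d$, there are arbitrarily large $d$-regular networks on which every splitting method with memory $s$ and halving depth $K$ on $\Q$ satisfies
\[
sK\ge cN^\theta,\qquad\theta=\tfrac12\log_{d-1}\big((d-1)q^2\big)>0,
\]
where $c$ depends only on $d$ and $\kappa$.
\end{Corollary}
\begin{proof}
Since $n_r\le1+dr(d-1)^r$, the first claim follows from Theorem \ref{th1}. For every $\gamma\ge3$ there is a connected $d$-regular graph with girth at least $\gamma$ and $O((d-1)^\gamma)$ vertices \cite{ES}. These graphs have $p\ge\frac12\log_{d-1}N-O(1)$, and Theorem \ref{th2} gives the second claim.
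\end{proof}

\begin{Remark}
The synchronous iteration of \eqref{fix} stores $O(d)$ vectors per agent and halves the error in $O(\sqrt\kappa)$ steps, on every network and for every $\kappa$. The jump in Corollary \ref{co1} is therefore caused by asynchrony alone.
\end{Remark}

\subsection{Divergence of Local Methods under Bounded Delays}

We now consider methods that cannot tell a network from its lifts. Fix a template. A {\em local rule} consists of finite-dimensional states, maps $T_i$ that depend on $\mb b_i$ and on the states of $i$ and its neighbours, and estimates $\mb C_i\mb z_i$. It may be designed with full knowledge of $\G$ and of the template. It is {\em linear} if it has the form \eqref{lin} and a prescribed initial state $\mb z_i(0)=\mb J_i\mb b_i$. It is {\em exact} if, when copied to any lift and run synchronously, its estimates converge to $\mb x^*(\mb b)$ for every $\mb b$.

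Two common kinds of methods give exact rules.
\begin{enumerate}
\item A splitting method is {\em edge-local} if agent $i$ stores and computes only vectors of type $i$ or $e\ni i$, and uses from another agent $j$ only vectors of type $\{i,j\}$. Examples are the edge-based forms of dual ascent, primal-dual gradient methods and ADMM, with constant parameters. On a folded problem, such a method acts as one copy of its rule at each lifted agent. Hence, if it converges synchronously on $\Q$, it is exact for every template in $\Q$. Its parameters may depend on the whole of $\G$.
\item Suppose that a method chooses each rule from the neighbourhood of radius $r_0$, including its matrices and locally unique names. Suppose also that it converges synchronously on all networks of degree at most $d$. If $\operatorname{girth}(\G)>2r_0+1$, lifts have the same neighbourhoods as $\G$, so the rule on $\G$ is exact.
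\end{enumerate}

\begin{Theorem}\label{th3}
Let $L/\mu>\kappa^*(\G)$. There is a template in $\Q$ with the following property. Take any exact linear local rule whose synchronous iteration matrices $\tilde{\mb B}$ satisfy
\begin{equation}\label{sync}
\|\tilde{\mb B}^k\|\le C\varrho^k\quad(k\ge0)
\end{equation}
on all lifts, for some $C$ and $\varrho<1$. Then there is a periodic self-current schedule on $\G$, with bounded delays, under which the states diverge exponentially for every $\mb b$ and almost every initial state.
\end{Theorem}
\begin{proof}See Appendix \ref{pt3}.\end{proof}

For an edge-local method, \eqref{sync} follows from a dimension-free synchronous linear rate on $\Q$. Above the threshold, no such method has one choice of parameters that works for all $H$ and $D$.

\subsection{A Criterion for Individual Problems}

The last theorem applies to each quadratic problem separately. It needs no synchronous rate, and it covers nonlinear rules. For a template, define
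\[
\Lambda=\sup_{\text{lifts}}\ \sup_{\|\mb b\|_\infty\le1}\|\mb x^*(\mb b)\|_\infty.
\]

\begin{Theorem}\label{th4}
Fix a template in which each $\mb Q_i$ is positive definite and each $\mb A_i$ has full row rank. The following are equivalent, where schedules need not be self-current.
\begin{enumerate}
\item $\Lambda<\infty$.
\item Some exact linear local rule, started from its prescribed state, has convergent estimates on $\G$ for every $\mb b$ and every schedule.
\item Some local rule is continuous in the states and in $\mb b_i$, is exact from every initial state, and has the following property on $\G$ for $\mb b=\mb0$. There are $\mb z^*$, $\varepsilon>0$ and $k\ge1$ such that, for every schedule and every initial history within $\varepsilon$ of $\mb z^*$, all states of depth at least $k$ are within $\varepsilon/2$ of $\mb z^*$. Distances are taken agent by agent.
\end{enumerate}
\end{Theorem}
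\begin{proof}See Appendix \ref{pt4}.\end{proof}

\begin{Remark}
If $\kappa>\kappa^*(\G)$, Lemma \ref{l2} with $\bar gq^2>1$ gives a template with $\Lambda=\infty$. For that template, no continuous local rule that is exact from every initial state can be a contraction in a weighted block maximum norm, even near its fixed point.
\end{Remark}

\section{Examples}\label{se6}

\subsection{Regular Networks}
The threshold takes the values
\[
\kappa_3=17+12\sqrt2\approx33.97,\quad\kappa_4\approx13.93,\quad\kappa_5=9.
\]
A network with at most one cycle has $g=1$, so Theorem \ref{th1} applies to it for every $\kappa$. The direct asynchronous iteration of \eqref{fix} contracts the largest error on an edge by the factor $q\sqrt d$. This argument covers $\kappa<\kappa_{d+1}$. Algorithm \ref{alg} covers the rest of the range up to $\kappa_d$, although its constants become large near the threshold.

\subsection{An Explicit Problem on Cubic Networks}
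Let $\G$ be $3$-regular, for instance the complete graph on four agents. In the construction of Appendix \ref{pl2}, take one channel $(a,a')$ on each directed edge $a$ for each of its two non-backtracking successors $a'$. For every $a'$, let $\mb U$ map the two channels $(\cdot,a')$ to the two channels $(a',\cdot)$ by
\[
\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
Every agent then has twelve variables. On a lift of large girth, $\mb U^R\mb e_o$ has $2^R$ nonzero entries, each of modulus $2^{-R/2}$. Thus \eqref{amp} holds with $\bar g=2$, and Theorem \ref{th3} holds for this template when $L/\mu=34$.

The same example decides Theorem \ref{th4} at $\kappa=\kappa_3$, where $q=2^{-1/2}$. The vector $\mb b=\sum_{R=1}^{R_0}2^{R/2}\mb U^R\mb e_o$ has $\|\mb b\|_\infty=1$. By \eqref{green}, $x_o^*(\mb b)\to R_0/(2\sqrt{L\mu})$ as the girth grows. Hence $\Lambda=\infty$.

\section{Conclusion}\label{se7}

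For stationary splitting methods and pairwise constraints on networks of degree at most $d$, full asynchrony has a cost independent of the network size below $\kappa_d$. Above $\kappa_d$, the worst-case cost grows as a power of that size.

The negative results have a definite scope. They use reading times that differ between agents and may go backwards, as the classical model permits. They do not apply to the common snapshots of \cite{WH}, to time-varying coefficients such as a growing penalty, or to synchronizers. We leave open the case of in-order delivery, the best exponent in Corollary \ref{co1}, the critical case on general networks, and constraints that involve more than two agents.

\appendix

\subsection{Proof of Proposition \ref{p1}}\label{pp1}
Let $\mb x=X_i(\mb w)$ and $\bm\lambda=\mb w+\eta\mb A_i\mb x$. Optimality in \eqref{X} means $-\mb A_i^\top\bm\lambda\in\partial F_i(\mb x)$. Hence $\nabla\varphi_i(\bm\lambda)=-\mb A_i\mb x$, and
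\[
\mb w=\bm\lambda+\eta\nabla\varphi_i(\bm\lambda),\qquad
\Psi_i(\mb w)=\bm\lambda-\eta\nabla\varphi_i(\bm\lambda).
\]
For two inputs, let $\mb u$ and $\mb v$ be the differences of $\bm\lambda$ and of $\eta\nabla\varphi_i(\bm\lambda)$. The standard inequality for smooth strongly convex functions \cite[Thm.~2.1.12]{Nesterov} reads
\[
2\langle\mb u,\mb v\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}(\|\mb u\|^2+\|\mb v\|^2).
\]
It gives $\|\mb u-\mb v\|\le q\|\mb u+\mb v\|$. Strong convexity of $F_i$ gives $\mu\|\mb x-\mb x'\|^2\le\langle\mb u,\mb v\rangle/\eta\le\|\mb u+\mb v\|^2/(4\eta)$. These are the two Lipschitz bounds.

Write $\bm\lambda_i=(\bm\lambda_e)_{e\ni i}$. The strongly convex function $\sum_i\varphi_i(\bm\lambda_i)$ has a minimizer $\bm\lambda^*$. Let $\mb x_i^*$ attain the maximum in $\varphi_i(\bm\lambda_i^*)$. The vanishing of the gradient says that $\mb x^*$ is feasible, so it is the unique solution. Put $\mb w_i^*=\bm\lambda_i^*-\eta\mb A_i\mb x_i^*$. Then $X_i(\mb w_i^*)=\mb x_i^*$ and $\Psi_i(\mb w_i^*)=\bm\lambda_i^*+\eta\mb A_i\mb x_i^*$. Feasibility now gives \eqref{fix}.

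\subsection{Proof of Theorem \ref{th1}}\label{pt1}
A suitable $r$ exists because $gq^2<1$. An agent takes part in the tokens of at most $n_r$ roots. Each has at most $K$ stages, with at most $dn_r$ edge vectors per stage. This gives the bound on $s$.

Define $\mb z^*$ by running Algorithm \ref{alg} with $\mb w=\mb w^*$. By \eqref{fix}, after each iteration every remaining entry equals $\mb w^*_{\pi(v)}$. Thus $\mb z^*$ is a fixed point. The error of a register is its Euclidean distance from its value in $\mb z^*$.

Every stage is $1$-Lipschitz in the preceding token. A complete iteration of the loop is $q$-Lipschitz, since it applies a $q$-Lipschitz map to each entry and then permutes and deletes components.

Take any computed value of $\mb w_i$ and trace backwards the token registers from which it was obtained. Let $\delta$ be the largest error among the values $\mb w_j$ copied into the token along this trace. If the trace reaches the first stage, the error of $\mb w_i$ is at most
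\begin{equation}\label{half}
q^r\sqrt{n_r}\,\delta\le\delta/2.
\end{equation}
Otherwise the trace ends in the initial history, and the error is at most $\varepsilon+\delta/2$. By induction on time, all values of all $\mb w_i$ have error at most $2\varepsilon$.

If a state has depth at least $k+K$, its trace reaches the first stage, and all copied values have depth at least $k$. By \eqref{half} and induction, a value of $\mb w_i$ of depth $k$ has error at most $2^{1-\lfloor k/K\rfloor}\varepsilon$.

The same trace bounds the error of a token register by $(1+2\sqrt{n_r})\varepsilon$, and by $\sqrt{n_r}\,2^{2-\lfloor k/K\rfloor}\varepsilon$ at depth $k\ge K$. The error of $\mb x_i$ is controlled by Proposition \ref{p1}. Summing over the registers of an agent gives \eqref{halve}.

\subsection{Proof of Lemma \ref{l1}}\label{pl1}
For 1), evaluate the words in order of decreasing length, with one activation for each word.

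For 2), partition the words of length less than $k$ into chains $\omega,\omega j,\omega jj,\dots$. Here $j$ is the last letter of the head $\omega$, which is either the root or a word whose last two letters differ. Treat the chains in order of decreasing length of their heads, so that the chain of the root comes last.

Before each chain, run $\nu$ synchronous steps. Then activate only $j$, once for each word of the chain, longest first. Agent $j$ uses its current state as its own argument. In the first activation this state stands for a leaf with a repeated last letter, which should be zero. Every other argument is a leaf or the head of an earlier chain, and is read from the past. Zero leaves are read from the end of the latest synchronous run.

Let $\nu\to\infty$. By induction over the finitely many chains, the states before each synchronous run remain bounded. The states after it therefore tend to zero, and each computed value tends to the value of its word. A word of length $t$ receives a state of depth at least $k-t$.

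\subsection{Proof of Lemma \ref{l2}}\label{pl2}
{\em Channels.} Since $\limsup_\ell(\tr\mb N^\ell)^{1/\ell}=g$, there are a directed edge $a$, a length $\ell$ and a power of two $n$ with $\bar g^\ell\le n\le(\mb N^\ell)_{aa}$. Choose $n$ distinct closed walks $W_1,\dots,W_n$ counted by this entry. Each starts with $a$, and any concatenation of them is non-backtracking.

For $1\le m\le n$ and $0\le t<\ell$, place a scalar {\em channel} $(m,t)$ on the directed edge of $W_m$ with index $t$. Let $\mb H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, that is, a normalized Hadamard matrix. Define an orthogonal map on the channels by
\begin{align*}
\mb U\mb e_{(m,t)}&=\mb e_{(m,t+1)}\quad(t<\ell-1),\\
\mb U\mb e_{(m,\ell-1)}&=\textstyle\sum_{m'}H_{m'm}\,\mb e_{(m',0)}.
\end{align*}
It restricts to an orthogonal map $\mb U_i$ from the channels entering $i$ onto the channels leaving $i$.

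{\em Template.} Agent $i$ has one variable for each entering channel and each leaving channel, in this order. The constraints equate the two variables of each channel, so $\mb A_i$ is a signed permutation. Put
\[
\mb Q_i=\frac{L+\mu}2\mb I-\frac{L-\mu}2\begin{pmatrix}\mb0&\mb U_i^\top\\ \mb U_i&\mb0\end{pmatrix}.
\]
Its eigenvalues are $\mu$ and $L$. An edge without channels receives one decoupled shared variable, which plays no further role.

{\em Solution on a lift.} The maps $\mb U_i$ define an orthogonal map on the lifted channels, again denoted by $\mb U$. Place $\mb b$ on the leaving variables and identify it with a vector on the channels. After the constraints are eliminated, the Hessian is
\[
\frac{(\sqrt L+\sqrt\mu)^2}2\big((1+q^2)\mb I-q(\mb U+\mb U^{-1})\big).
\]
Hence the vector of optimal channel values is
\begin{equation}\label{green}
\frac1{2\sqrt{L\mu}}\sum_{t\in\mathbb Z}q^{|t|}\mb U^t\mb b.
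\end{equation}

Let $o$ be a copy of the channel $(1,0)$ and $u_0$ the agent that it leaves. Let $R=k\ell$ and $\mb b=\mb U^R\mb e_o$, so that $\|\mb b\|=1$. This vector is a sum of $n^k$ terms of modulus $n^{-k/2}$, indexed by $(m_1,\dots,m_k)$. Such a term lies on the copy of $(m_k,0)$ that leaves the end of the lifted walk $W_1W_{m_1}\cdots W_{m_{k-1}}$. If the girth exceeds $2R$, these channels are distinct and leave agents at distance $R$ from $u_0$. Thus $\|\mb b\|_\infty=n^{-k/2}\le\bar g^{-R/2}$.

Since $\mb U$ moves along non-backtracking walks, $\langle\mb e_o,\mb U^t\mb e_o\rangle=0$ whenever $|t|$ is positive and less than the girth. By \eqref{green}, $x_o^*(\mb b)$ tends to $q^R/(2\sqrt{L\mu})>q^R/(2L)$ as the girth grows.

\subsection{Proof of Theorem \ref{th2}}\label{pt2}
Fix $\bar g\in(1,g)$ and the template of Lemma \ref{l2}. Choose an integer $a$ with $2^{-a/K}<q$. For a large admissible $R$, put $k_1=aR$. Take a lift that satisfies \eqref{amp} and has girth greater than $2(k_1+R+1)$, and fold it. The method then has the form \eqref{lin}, where we may take $\mathcal I_i=\mathcal V$. Constants $c$ below do not depend on $R$ or on the lift. In particular $\|\mb E_i\|\le c$, because $T_i$ is a fixed sequence of operations of bounded norm.

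{\em Step 1: Sparsity.} Every coordinate of a stored vector belongs to one edge of the lift. For a vector of agent type, this edge is specified by the signed permutation $\mb A_j$. Operations 1) and 2) of Definition \ref{d1} do not mix different lifted edges. Operation 3) at agent $i$ mixes only edges in the star of one copy of $i$, and these stars are edge-disjoint. Therefore $\mb B_{ij}$ and $\mb E_i$ are block diagonal for the partition of the lifted edges into these stars and the remaining single edges.

{\em Step 2: Consequences of \eqref{halve}.} The error $\mb z-\mb z^*$ obeys \eqref{lin} with $\mb b=\mb0$. The synchronous schedule gives $\|\mb B^k\|\le c\,2^{-k/K}$. Activating only agent $j$, with zero error at the others, gives $\|\mb B_{jj}^m\|\le C$ for all $m$.

Let $u_0$ be a copy of agent $i$, and let $\mb v$ be the unit vector that extracts coordinate $o$ of the estimate from $\mb z_i$. Let $\Omega_0=\{(i)\}$. For $k\ge1$, let $\Omega_k$ be the set of words of length $k$ from $i$ whose last two letters differ. For each $\omega\in\Omega_k$, put in the initial history a unit error $\mb u_\omega$ with $\mb v^\top\mb B_\omega\mb u_\omega=\|\mb v^\top\mb B_\omega\|$. Let the other leaves be zero. Part 2) of Lemma \ref{l1} and \eqref{halve} give
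\begin{equation}\label{rows}
\sum_{\omega\in\Omega_k}\|\mb v^\top\mb B_\omega\|\le C\,2^{-k/K}.
\end{equation}
This also holds for $k=0$, since $C\ge1$.

{\em Step 3: Expansion of the solution.} We have $\mb z^*=\sum_{k\ge0}\mb B^k\mb E\mb b$. By the choice of $a$, the terms with $k>k_1$ contribute $o(q^R)$. Every word from $i$ is, in a unique way, a word of some $\Omega_k$ followed by repetitions of its last letter $j$. So, for large $R$,
\begin{equation}\label{expand}
\frac{q^R}{4L}\le\sum_{k\le k_1}\sum_{\omega\in\Omega_k}|\mb v^\top\mb B_\omega\bm\xi_\omega|,
\end{equation}
where $\bm\xi_\omega=\sum_{m=0}^{k_1-k}\mb B_{jj}^m\mb E_j\mb b_j$.

By Steps 1 and 2, $\bm\xi_\omega$ is an orthogonal sum of pieces of norm at most $cR\,\bar g^{-R/2}$. Each piece is supported on the star of one copy of $j$ at distance $R$ from $u_0$. Let $\nu_\omega$ be the number of lifted agents at that distance whose stars meet the support of $\mb v^\top\mb B_\omega$. The Cauchy--Schwarz inequality gives
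\begin{equation}\label{cs}
|\mb v^\top\mb B_\omega\bm\xi_\omega|\le cR\,\bar g^{-R/2}\sqrt{\nu_\omega}\,\|\mb v^\top\mb B_\omega\|.
\end{equation}

{\em Step 4: Counting.} With $J=\lfloor R/p\rfloor$, we claim that
\begin{equation}\label{count}
\nu_\omega\le d^p\binom{k+1}{J}(2ds)^J.
\end{equation}
Let $\omega=(i_0,\dots,i_k)$, and let $u$ be an agent counted by $\nu_\omega$. A nonzero entry of $\mb v^\top\mb B_\omega$ requires a nonzero product of matrix entries. By Step 1, there are lifted edges $e_0,\dots,e_k$ such that $u_0\in e_0$, $u\in e_k$, consecutive edges share a vertex, and $e_t$ carries a coordinate of $\mb z_{i_t}$. The last condition leaves at most $ds$ possibilities for the projection of $e_t$ to $\G$.

These edges form a connected subgraph. Its union with the shortest path from $u_0$ to $u$ has fewer edges than the girth of the lift, so it is a tree. Hence every edge of that path occurs among $e_0,\dots,e_k$. The first occurrences are in the order of the path, because every initial segment of the sequence is connected.

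Mark the edges of the path numbered $p,2p,\dots,Jp$. Record their first occurrence times and the projections of their far endpoints. There are at most $\binom{k+1}J(2ds)^J$ such records. Since $2p<\operatorname{girth}(\G)$, a non-backtracking walk of length $p$ in $\G$ is determined by its endpoints. So the record determines the projection of the first $Jp$ steps of the path, and hence these steps themselves. The remaining steps can be chosen in at most $d^p$ ways. This proves \eqref{count}.

{\em Step 5: Conclusion.} We have $\binom{k+1}J\le(k+1)^J/J!\le K^Je^{(k+1)/K}$. Combining \eqref{rows}--\eqref{count} yields
\[
q^R\le cR\,\bar g^{-R/2}(2dsK)^{J/2}\sum_{k\ge0}2^{-k/K}e^{(k+1)/(2K)}.
\]
The series converges because $\ln2>1/2$. Take $R$th roots and let $R\to\infty$. This gives $\bar gq^2\le(2dsK)^{1/p}$. Finally let $\bar g\to g$.

\subsection{Proof of Theorem \ref{th3}}\label{pt3}
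Take a template that satisfies \eqref{amp} with $\bar gq^2>1$. Let $n$ be the total dimension of the states on $\G$. Regard each $\mb B_{ij}$ as an $n\times n$ matrix that vanishes outside block $(i,j)$, so that products which do not follow a word are zero. Put $\sigma_k=\sum_\omega\|\mb B_\omega\|$, summed over all words of length $k$.

{\em Step 1: $\sigma_k$ is not polynomially bounded.} On a lift, $\mb x^*(\mb b)=\sum_k\mb C\tilde{\mb B}^k\mb E\mb b$. Take $\mb b$ as in \eqref{amp}. Since words lift uniquely, coordinate $o$ of the $k$th term is at most $c\,\sigma_k\bar g^{-R/2}$ in modulus. By \eqref{sync}, it is also at most $c\varrho^k$. Choose $a$ with $\varrho^a<q$. Then
\[
\frac{q^R}{2L}\le c\,\bar g^{-R/2}\sum_{k\le aR}\sigma_k+c\varrho^{aR}
\]
for infinitely many $R$. This is impossible if $\sigma_k$ grows polynomially.

{\em Step 2: $t_k=\sum_\omega|\tr\mb B_\omega|$ is not polynomially bounded.} This step is analogous to the trace formula for the joint spectral radius \cite{CZ}. Let $\mathcal A$ be the unital complex algebra generated by the $\mb B_{ij}$. Choose a basis in which $\mathcal A$ is block upper triangular with irreducible diagonal blocks, and let $\mathcal D(\mb X)$ be the block diagonal part of $\mb X$.

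The matrices $\mb X\in\mathcal A$ with $\tr(\mb X\mb Y)=0$ for all $\mb Y\in\mathcal A$ form an ideal of nilpotent matrices. Such an ideal acts as zero on every irreducible block. Choose finitely many products $\mb Y_1,\dots,\mb Y_m$ of generators that span $\mathcal A$. By finite dimensionality,
\[
\|\mathcal D(\mb X)\|\le c\sum_{l\le m}|\tr(\mb X\mb Y_l)|,\qquad\mb X\in\mathcal A.
\]
If $t_k$ were polynomially bounded, $\sum_\omega\|\mathcal D(\mb B_\omega)\|$ would be too. Split each factor of $\mb B_\omega$ into its block diagonal and strictly upper parts. A nonzero term has fewer than $n$ strictly upper factors, and their positions can be chosen in polynomially many ways. Hence $\sigma_k$ would be polynomially bounded, contrary to Step 1.

{\em Step 3: An expanding sum.} We claim that for some $i$ and $k$ there is a set $\Gamma$ of words of length $k$, all with $i_0=i_k=i\ne i_{k-1}$, such that $\mb X=\sum_{\omega\in\Gamma}\mb B_\omega$ has $\rho(\mb X)>1$.

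Suppose not. Then $|\tr\mb X|\le\dim\mb z_i$ for every such set. Separating positive and negative traces shows that the closed words with $i_{k-1}\ne i_k$ contribute at most $2n$ to $t_k$. Every nonconstant closed word is a cyclic shift of one of these. So the nonconstant words contribute at most $2nk$.

Let $\mb B_0=\operatorname{diag}(\mb B_{ii})$. Then $|\tr\mb B_0^k|\le|\tr\mb B^k|+2nk=O(k)$. The function $\sum_k\tr(\mb B_0^k)y^k=\sum_\lambda(1-\lambda y)^{-1}$, where $\lambda$ runs over the eigenvalues of $\mb B_0$, therefore has no pole in $|y|<1$. Thus $\rho(\mb B_0)\le1$, and the constant words contribute at most $n$. It follows that $t_k=O(k)$, contrary to Step 2.

{\em Step 4: The schedule.} The error from the fixed point obeys \eqref{lin} with $\mb b=\mb0$. Apply part 2) of Lemma \ref{l1}, with $\mb z_i(0)$ at the leaves in $\Gamma$ and zero at the others. Each resulting finite schedule defines a linear map from $\mb z(0)$ to the final state, and these maps converge to $\mb X$. By continuity of the spectral radius, one of them has spectral radius greater than one. That schedule activates every agent and reads no state from before its start. Its periodic repetition has the required properties.

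\subsection{Proof of Theorem \ref{th4}}\label{pt4}
{\em 2) implies 1).} On $\G$ and on every lift, a first synchronous step changes the state of (a copy of) agent $i$ by $\sum_j\mb G_{ij}\mb b_j$. Here $j$ runs over that agent and its neighbours, $\mb G_{ij}=\mb B_{ij}\mb J_j$ for $j\ne i$, and $\mb G_{ii}=\mb B_{ii}\mb J_i+\mb E_i-\mb J_i$. Let $\mb G=(\mb G_{ij})$, embed the $\mb B_{ij}$ as in Appendix \ref{pt3}, and put $s_k=\sum_\omega\|\mb C\mb B_\omega\mb G\|$ over words of length $k$.

Consider the following schedule on $\G$. It starts with one synchronous step, and generation $0$ consists of the states at times $0$ and $1$. In generation $k$, each agent performs one update for every tuple of arguments from generation $k-1$. This schedule satisfies Assumption \ref{a2}.

Generation $k$ contains the root value for every independent choice of leaves from generation $0$. The range of one coordinate of an estimate within that generation is therefore the sum over $\omega$ of the modulus of that coordinate of $\mb C\mb B_\omega\mb G\mb b$. Convergence for all $\mb b$ in a basis gives $s_k\to0$.

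Next pass to a minimal realization \cite{Sch}. Restrict the $\mb B_{ij}$ to the smallest common invariant subspace containing the range of $\mb G$, and take the quotient by its largest common invariant subspace inside $\ker\mb C$. Denote the induced maps by bars. An operator $\mb X$ on the quotient vanishes if $\bar{\mb C}\mb Y\mb X\mb Y'\bar{\mb G}=\mb0$ for all products $\mb Y,\mb Y'$ of the $\bar{\mb B}_{ij}$. Finitely many such pairs suffice, so for some $m$,
\[
\bar\sigma_k:=\sum_\omega\|\bar{\mb B}_\omega\|\le c\sum_{l=0}^{m}s_{k+l}\to0.
\]
The sequence $\bar\sigma_k$ is submultiplicative, so it decays exponentially. Hence $\sum_ks_k<\infty$.

On any lift, the synchronous estimates at times $k$ and $k+1$ differ by at most $c\,s_k\|\mb b\|_\infty$ in each coordinate. They are thus bounded by $c\|\mb b\|_\infty$, uniformly in time and in the lift. Exactness gives $\Lambda<\infty$.

{\em 3) implies 1).} The state of a lifted agent after $k$ synchronous steps is a root value. Its leaves are initial states of lifted agents, and each shorter word uses the vector $\mb b$ of some lifted agent. Treat all these arguments as independent. The root value is then one of $N$ fixed continuous functions.

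If all vectors $\mb b$ vanish and the leaves lie in the closed $\varepsilon$-balls about $\mb z^*$, part 1) of Lemma \ref{l1} shows that the root lies in the $\varepsilon/2$-ball. By uniform continuity, there is $\delta>0$ such that it lies in the $\varepsilon$-ball whenever $\|\mb b\|_\infty\le\delta$.

Start a lift at the copies of $\mb z^*$, with $\|\mb b\|_\infty\le\delta$. At all multiples of $k$, its states lie in these balls, so its estimates are bounded independently of the lift. Exactness and the linearity of $\mb x^*(\cdot)$ give $\Lambda<\infty$.

{\em 1) implies 2) and 3).} On a lift, let $\mb A$ be the full constraint matrix and $\mb Q$ the block diagonal Hessian. Then
\[
\mb Y\bm\lambda^*=\mb A\mb Q^{-1}\mb b,\qquad
\mb x^*=\mb Q^{-1}(\mb b-\mb A^\top\bm\lambda^*),
\]
where $\mb Y=\mb A\mb Q^{-1}\mb A^\top$. The spectrum of $\mb Y$ lies in $[2\alpha,2\beta]$, for constants $\alpha,\beta>0$ of the template.

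Since each $\mb A_i$ has full row rank, any right-hand side $\mb y$ arises from some $\mb b$ with $\|\mb b\|_\infty\le c\|\mb y\|_\infty$. For the same reason, $\|\bm\lambda^*\|_\infty\le c(\|\mb b\|_\infty+\|\mb x^*\|_\infty)$. So 1) gives $\|\mb Y^{-1}\|_\infty\le c$ on all lifts.

Let $\hat{\mb Y}$ be the corresponding operator on the universal covering tree. The Neumann series in $\mb I-\mb Y/(2\beta)$ converges uniformly on all lifts and on the tree. Hence the entries of $\mb Y^{-1}$ converge to those of $\hat{\mb Y}^{-1}$ as the girth grows. By Fatou's lemma, $\|\hat{\mb Y}^{-1}\|_\infty\le c$.

Up to the symmetries of the covering, $\hat{\mb Y}^{-1}$ has finitely many rows. Truncating it at a large enough distance thus gives an operator $\mb P$ with $\|\mb I-\mb P\hat{\mb Y}\|_\infty\le1/2$. The multipliers of any lift, copied to the tree, satisfy
\begin{equation}\label{pre}
\bm\lambda^*=(\mb I-\mb P\hat{\mb Y})\bm\lambda^*+\mb P\mb A\mb Q^{-1}\mb b.
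\end{equation}
For some $r$, the rows of \eqref{pre} at the edges of an agent involve only agents within distance $r$ of it.

Give agent $i$ one register for each walk in $\mathcal T_i^r$. The register of the empty walk holds $\mb b_i$ and estimates of the multipliers at $i$, which are updated by \eqref{pre} from the registers of $i$. The register of a nonempty walk is copied from the next agent's register for the rest of that walk. The estimate of $\mb x_i^*$ is $\mb Q_i^{-1}(\mb b_i-\mb A_i^\top\bm\lambda_i)$.

This is a linear local rule. Under any schedule on any lift, all copies of $\mb b$ are correct from depth $r+1$ on. After that, the largest multiplier error halves in every $r+1$ levels of depth. The errors at smaller depths are bounded by a constant times the initial error, since copying does not increase them and \eqref{pre} is a contraction. The rule therefore converges uniformly from every initial history, which gives 2) and 3).

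\end{document}
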